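# THE COMPLEXITY OF GENERALIZED LINEAR COMPLEMENTARITY PROBLEMS UNDER THE FUJISAWA–KUH CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A square generalized linear complementarity problem is a piecewise-linear system in which each equation is a minimum of $k$ affine functions. By a theorem of Fujisawa and Kuh, it has exactly one solution for every right-hand side if the leading principal minors are positive on every linear piece. For each $k\ge3$, solving such systems is shown to be polynomial-time equivalent to finding the sink of a verifiable line. The problem of either solving a system or refuting the condition is complete for the class UEOPL. Consequently, if subexponentially secure indistinguishability obfuscation and injective one-way functions exist, the linear program that solves such a system cannot in general be found in polynomial time. The case $k=2$, which contains the P-matrix linear complementarity problem, is not settled.

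---

This paper concerns a classical uniquely solvable case of the generalized linear complementarity problem of finding $w$ in $R^N$ such that

$$M^iw+q^i\ge0\quad(i=1,\dots,k),\qquad \prod_{i=1}^k(M^iw+q^i)_j=0\quad(j=1,\dots,N), \tag{1}$$

where the $N\times N$ matrices $M^i$ and the vectors $q^i$ are rational. Equivalently $F(w)=0$, where

$$F_j(w)=\min_{1\le i\le k}(M^iw+q^i)_j . \tag{2}$$

Mangasarian [14] proved that whenever (1) is solvable there is a vector $p$ such that the linear program

$$\text{Minimize } p^Tw\quad\text{subject to}\quad M^iw+q^i\ge0,\quad i=1,\dots,k \tag{3}$$

is solvable and all its solutions solve (1). He asked for which problems his conditions on $p$ can easily be verified. His motivation was the system (2), which was studied by Eaves [7] and arises in the piecewise-linear networks of Fujisawa and Kuh [9].

The basic solvability theorem for those networks is as follows. Take the hyperplanes on which two different affine functions in the same equation of (2) agree. A *cell* is a connected component of the complement of their union, and is specified by its sign vector. On a cell $C$ we have $F(w)=J_Cw+f_C$. Fujisawa and Kuh [9] proved that $F$ is a homeomorphism of $R^N$ onto itself if

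$$\text{all leading principal minors of } J_C \text{ are positive, for every cell } C. \tag{FK}$$

Condition (FK) holds for the ordinary linear complementarity problem with a P-matrix, and for the generalization of that problem due to Cottle and Dantzig [6].

Our principal result, Theorem 1, determines the complexity of (1) under (FK) for every $k\ge3$. The problem is exactly as hard as finding the end of an exponentially long computation whose intermediate states can be recognized. Corollary 1 deduces that finding the vector $p$ of (3) is equally hard. Under the cryptographic assumption in the abstract, these systems therefore lie outside the scope of every polynomial-time linear programming method.

The general problem is NP-complete [5], but this says nothing about systems that are uniquely solvable for every right-hand side. For those, the evidence of hardness known to us consists of reductions from two-player games [4,10], and polynomial algorithms for such games have recently been announced [15,16]. For P-matrices no polynomial algorithm is known; see Ma, Végh and Vladu [13]. Fearnley, Gordon, Mehta and Savani [8] placed the P-matrix problem in the class UEOPL, and proved a discrete fixed point problem specified by circuits complete for that class. We know of no earlier complete problem whose input consists only of matrices and vectors.

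Two ingredients of our proof are borrowed. The upper bound follows Katzenelson's path [11] and uses its parameter as a clock, as [8] does for Lemke's path. The lower bound stores checkpoints according to a binary counter, as in the pebbling reductions of [1,2,8]. What is new is a continuous form of the counter that is uniquely solvable for every right-hand side, and a way of writing it in the form (2) that keeps this property.

To state the result we need two search problems. The *Fujisawa–Kuh problem* is, given (2), to find one of the following:

- a root of $F$;
- a cell whose matrix has a nonpositive leading principal minor;
- two distinct points with the same image under $F$.

The last two outputs refute (FK).

A *line* consists of a string $s\in\{0,1\}^n$ and Boolean circuits $S(\xi,t)\in\{0,1\}^n$ and $V(\xi,t)\in\{0,1\}$. Here $\xi\in\{0,1\}^n$, and the time $t\in\{0,\dots,T\}$, with $T=2^d-1$, is given by $d\ge1$ binary digits. We say that $\xi$ is *accepted at* $t$ if $V(\xi,t)=1$, and we require $s$ to be accepted at $0$. A *defect* is either

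- a string $\xi$ accepted at some $t<T$ such that $S(\xi,t)$ is not accepted at $t+1$, or
- two different strings accepted at the same time.

The *line problem* is to find a string accepted at $T$, or a defect.

For lines without defects this is the sink-of-verifiable-line problem of [1,2]. (Append $t$ to the string to make $S$ independent of time, and idle after the target time to make it $2^d-1$.) Bitansky, Paneth and Rosen [2] proved that this problem has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. When defects are allowed, take the accepted pairs $(\xi,t)$ as vertices and $t$ as potential. The line problem is then a restatement of the forward line problem with unit increments of [8], which is complete for UEOPL.

We next associate a real circuit with a line. A real circuit is a list of gates

$$v_g=\max\{\alpha_g,\beta_g\}\quad\text{or}\quad v_g=\min\{\alpha_g,\beta_g\},$$

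where $\alpha_g,\beta_g$ are affine functions of the inputs and of earlier gates. Affine operations, absolute values and longer maxima can be written with such gates. We extend $S$ and $V$ to arguments in $[0,1]$ by reading AND, OR and NOT as $\min$, $\max$ and $\tau\mapsto1-\tau$. All norms are maximum norms, $\tau_+=\max\{0,\tau\}$, and $[\tau]=\min\{1,\tau_+\}$.

The input is $x=(x_1,\dots,x_d)$, where $x_j\in R^n$ is the register of *level* $j$ and has coordinates $x_{jc}$. Put $x_0=s$, and for $i=0,\dots,d$ let

$$r_{ic}=[2x_{ic}-\tfrac12],\qquad D_i=\max_c\min\{|x_{ic}|,|x_{ic}-1|\}.$$

If $D_i\le\frac14$, then $r_i$ is the Boolean string nearest to $x_i$ and $D_i=\|x_i-r_i\|$. For $j=d,\dots,1$ define

$$\begin{aligned}
t_j&=(a_d,\dots,a_{j+1},1,0,\dots,0),\qquad t_j^-=(a_d,\dots,a_{j+1},0,1,\dots,1),\\
e_j&=96d\Big(\tfrac18-\min\big\{\tfrac14,\ \max\{D_j,\,1-V(r_j,t_j)\}\big\}\Big),\qquad a_j=[e_j],\\
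\theta_j&=\min\{12d,|e_{j+1}|,\dots,|e_d|\}-3j .
\end{aligned}\tag{4}$$

When its digits are Boolean we regard $t_j$ as a time, and then $t_j^-=t_j-1$.

The *candidates* of level $j$ are the pairs $(r_j,j)$ and $(S(r_i,t_j^-),i)$ for $i=0,\dots,d$. Taking the maximum over the candidates $(\xi,i)$, let

$$\sigma_{jc}=\max_{(\xi,i)}\ \min\{[4-16D_i],\ V(\xi,t_j),\ \xi_c\}. \tag{5}$$

Finally, for $j=1,\dots,d$, with an empty maximum read as $0$, let

$$\begin{aligned}
b_j&=3(d-j)+2-96d\max_{1\le i<j}\|z_i\|,\qquad \mu_j=\min\{1,\min\{\theta_j,b_j\}\},\\
\gamma_{jc}&=\min\{\mu_j,3\sigma_{jc}-1\},\qquad B_{jc}=\max\{0,\gamma_{jc}\},\qquad z_j=x_j-B_j .
\end{aligned}\tag{6}$$

This circuit has polynomial size, and we make each named scalar a gate. The subcircuits for $t_j$ and $\theta_j$ read only the registers $x_{j+1},\dots,x_d$. The subcircuit for $b_j$ reads only $z_1,\dots,z_{j-1}$. Always $0\le B_{jc}\le1$.

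The equation $z_j=0$ asks register $j$ to hold the string accepted at $t_j$, and the digit $a_j$ records whether it does. That string is read from the register itself or is obtained by one application of $S$. The switch $\mu_j$ turns the request off before the string can become unavailable.

To make this precise, call $x$ *sound* if, for every $j$ with $\mu_j\ge-1$, the digits of $t_j$ are Boolean and $\sigma_j$ is a Boolean string accepted at $t_j$.

**Lemma 1.** *If $x$ is not sound, the line has a defect. For rational $x$, a defect can be computed from $x$ in polynomial time.*

**Proof.** We first record three facts.

(A) Let $t_j$ be Boolean. If $e_j>-12d$, then $D_j<\frac14$, the string $r_j$ is accepted at $t_j$, and $e_j=96d(\frac18-D_j)$. If $x_j$ is within $\frac1{32}$ of a string accepted at $t_j$, then $e_j\ge9d$.

(B) Let $t_j$ be Boolean. A candidate with $D_i\ge\frac14$ contributes zero to (5). Any other candidate has Boolean $\xi$, and contributes $[4-16D_i]\xi$ if $\xi$ is accepted at $t_j$ and zero otherwise. So if a candidate with $D_i\le\frac3{16}$ is accepted, then either $\sigma_j$ is its string or two candidates form a defect.

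(C) If $\mu_j\ge-1$, then (4) and (6) give

$$|e_i|\ge3j-1\quad(i>j),\qquad\qquad \|z_i\|\le\tfrac1{32}\ \text{ and }\ b_i\ge2\quad(1\le i<j). \tag{7}$$

In particular $a_{j+1},\dots,a_d$ are Boolean.

Let $j$ be the lowest level at which soundness fails. Then $\mu_j\ge-1$, and $t_j$ is Boolean by (C). By (B) it suffices to find a defect or an accepted candidate with $D_i\le\frac3{16}$. If $e_j\ge-3d$, then $D_j\le\frac5{32}$ by (A), and $(r_j,j)$ is such a candidate.

Suppose $e_j<-3d$, so that $a_j=0$. We claim that $e_i\ge9d$ for $i=j-1,\dots,1$. If this holds for the levels between $i$ and $j$, then (7) gives $\theta_i\ge3j-1-3i\ge2$ and $b_i\ge2$, so $\mu_i=1$. By the choice of $j$, the string $B_i=\sigma_i$ is accepted at $t_i$. Since $\|x_i-B_i\|\le\frac1{32}$, fact (A) proves the claim.

It follows that $(a_d,\dots,a_1)=t_j^-$. If all these digits vanish, take $i=0$. Otherwise let $i$ be the lowest level with $a_i=1$, so that $t_i=t_j^-$ and $e_i>0$. In both cases $D_i<\frac18$ and $r_i$ is accepted at $t_j-1$. Either $S(r_i,t_j-1)$ is accepted at $t_j$ and supplies the required candidate, or we have a defect.

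Every defect found involves only the strings $r_i$ and $S(r_i,t_j^-)$ at the times $t_j^-$ and $t_j$, so it can be located by inspection. □

It remains to put the circuit in the form (2). We treat the gate values $v=(v_1,\dots,v_G)$ as unknowns, with residuals

$$\varepsilon_g(v,x)=v_g-\max\{\alpha_g,\beta_g\}\quad\text{or}\quad \varepsilon_g(v,x)=v_g-\min\{\alpha_g,\beta_g\},$$

according to the type of the gate. A nonzero right-hand side now corrupts the gates, and uniqueness can be lost (see Example 1). We repair this by making the register equations steep when some residual is large. The repair must start at the highest level, because each level relies on the equations below it.

Let the integer $\Gamma\ge2$ bound the sum of the absolute values of the coefficients, constant term excluded, of each $\alpha_g$ and $\beta_g$. Put

$$\Lambda=\Gamma^G,\qquad \eta=\frac1{100\Lambda},\qquad \eta_j=\frac{(d-j)\eta}{d},\qquad K=(3\Lambda)^d,\qquad K'=\frac{2Kd}{\eta},$$

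$$\Psi_j(\tau,\varepsilon)=\sum_{g}\sum_{\pm}\Big\{\big(K(\tau-2)+K'(\pm\varepsilon_g-\eta_j)\big)_+-\big(K(-1-\tau)+K'(\pm\varepsilon_g-\eta_j)\big)_+\Big\}. \tag{8}$$

Let $H(v,x)$ have the components $\varepsilon_1,\dots,\varepsilon_G$, followed, in order of increasing level, by

$$H_{jc}=x_{jc}-B_{jc}+\Psi_j\big(x_{jc},\varepsilon(v,x)\big), \tag{9}$$

where $B_{jc}$ is now one of the unknowns $v_g$.

Each positive part in (9) has one of the forms

$$\max\{0,\alpha,\beta\}\qquad\text{or}\qquad\max\{0,\min\{\alpha,\beta\}\}=\alpha_++\beta_+-\max\{0,\alpha,\beta\},$$

with $\alpha,\beta$ affine in $(v,x)$. Hence $H=A+Wh$, where $A$ is affine, $W$ is a constant matrix, and each component of $h$ is a maximum of at most three affine functions. Define

$$F(u,v,x)=\big(u-h(v,x),\ \ A(v,x)+Wu\big). \tag{10}$$

After repeating affine functions where necessary, (10) is a system (2) with $k=3$, or with any larger $k$. It is computable from the line in polynomial time.

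**Theorem 1.** *The Fujisawa–Kuh problem and the line problem reduce to each other in polynomial time. The reductions take systems satisfying (FK) to lines without defects, and lines without defects to systems satisfying (FK). The systems produced have $k=3$, and their matrices can be made to depend only on $n$, $d$ and a bound on the sizes of $S$ and $V$. In particular, the Fujisawa–Kuh problem is UEOPL-complete for each fixed $k\ge3$, and also when $k$ is part of the input.*

**Proof.** (From lines to systems) We show that each of the three possible outputs for (10) yields a string accepted at $T$ or a defect.

Fix $\varepsilon\in R^G$ and put $\nu=\|\varepsilon\|$. For each $x$ there is exactly one $v$ with these residuals, obtained by evaluating the gates in order. We mark its components with a tilde. Unmarked symbols denote the values (4)–(6), which correspond to $\varepsilon=0$. By induction over the gates, each $\tilde v_g$ is $\Lambda$-Lipschitz in $x$, and $|\tilde v_g-v_g|\le\Lambda\nu$.

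If $\nu\le\eta$, choose $l\in\{1,\dots,d\}$ with $\eta_l\le\nu\le\eta_{l-1}$. If $\nu>\eta$, put $l=0$. Each $\Psi_j$ is nondecreasing in $\tau$, and

$$\Psi_j=0\ \text{ on } [-1,2]\ \text{ if } j<l,\qquad\qquad \Psi_j\ \text{ has slope at least } K\ \text{ if } j>l. \tag{11}$$

The first assertion holds because $\nu\le\eta_j$. For the second, some $g$ and sign give $K'(\pm\varepsilon_g-\eta_j)\ge2K$. The two corresponding terms of (8) then contribute slope $K$ on $\tau>0$ and on $\tau<1$ respectively.

Suppose that $x$ is sound and $j\le l$. Then $\nu\le\eta$, so every gate is within $0.01$ of its unmarked value. Say that level $j$ is *on* if $\tilde\mu_j>-\frac12$.

If the level is off, then $\tilde\gamma_{jc}<0$ for all $c$. If it is on, then $\mu_j\ge-1$ and $\sigma_j$ is Boolean. In that case $\tilde\gamma_{jc}<0$ when $\sigma_{jc}=0$, and $\tilde\mu_j<3\tilde\sigma_{jc}-1$ when $\sigma_{jc}=1$. Writing $\varepsilon'$ and $\varepsilon''$ for the residuals of the gates $B_{jc}$ and $\gamma_{jc}$, we obtain in all cases

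$$\tilde B_{jc}=\varepsilon'+\sigma_{jc}\,(\tilde\mu_j+\varepsilon'')_+ . \tag{12}$$

Moreover, by (7),

$$\text{if level } j \text{ is on, then } x_i\in(-1,2)^n \text{ and } \|x_i-\tilde B_i\|<\tfrac12 \text{ for } 1\le i<j. \tag{13}$$

*Roots.* At a root of $F$ we have $H=0$, so $\varepsilon=0$ and every $\Psi_j$ vanishes on $[-1,2]$. Since $\Psi_j$ is nondecreasing and $0\le B_{jc}\le1$, equation (9) forces $x_j=B_j$ for all $j$. Thus $b_j\ge2$ for all $j$.

If $x$ is not sound, Lemma 1 gives a defect. Otherwise we argue downward from $\theta_d=9d$. If $\theta_j\ge1$, then $\mu_j=1$, so $x_j=\sigma_j$ is accepted at $t_j$. Hence $e_j=12d$ and $a_j=1$, and for $j>1$ also $\theta_{j-1}\ge1$. At the end, $x_1$ is accepted at $t_1=T$.

*Minors.* Take a rational point $(u,v,x)$ in a given cell of (10), and put $\varepsilon=\varepsilon(v,x)$. By Lemma 1 it suffices to prove that the leading principal minors on this cell are positive if $x$ is sound.

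On the cell, $h$ is affine and every gate has a fixed branch. The upper left block of the Jacobian of (10) is the identity, and its Schur complement is the Jacobian of $H$. The upper left block $\partial\varepsilon/\partial v$ of the latter is unit lower triangular. Its Schur complement is the derivative of (9) with respect to $x$ at fixed $\varepsilon$, namely

$$J=I+\Delta-E.$$

Here $\Delta\ge0$ is the diagonal matrix of the slopes of the $\Psi_j$. The matrix $E$ is the derivative of $\tilde B$, and its absolute row sums are at most $\Lambda$. It is enough to consider the leading principal minors of $J$.

Let $j\le l$. By the inequalities preceding (12), row $(j,c)$ of $E$ is zero unless level $j$ is on. In that case the row is zero, or the gradient of $\tilde\theta_j$, or the gradient of $\tilde b_j$.

The gradient of $\tilde\theta_j$ is supported on levels above $j$. The gradient of $\tilde b_j$ is a linear combination of rows of $I-E$ belonging to levels below $j$. By (11) and (13), $\Delta$ vanishes on those levels, so these are rows of $J$. We can therefore remove all gradients of the second kind by multiplying $J$ on the left by a unit lower triangular matrix. This does not change the leading principal minors.

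The result is $I+\Delta-P$, where $P$ has absolute row sums at most $\Lambda$, and its rows of level $j\le l$ are supported on levels above $j$. Multiply the columns of level $j$ by $\omega_j=(3\Lambda)^{d-j}$. In a row of level $j\le l$, the entries coming from $P$ now have absolute sum at most $\omega_j/3$. In a row of level $j>l$ they have absolute sum at most $\Lambda\omega_1=K/3$, while $I+\Delta$ contributes more than $K$ to the diagonal by (11).

The scaled matrix is thus strictly diagonally dominant with positive diagonal, and all its principal minors are positive. In particular, if the line has no defect, then every $x$ is sound and (10) satisfies (FK).

*Equal images.* Let $F(u,v,x)=F(u',v',x')$. Then $H(v,x)=H(v',x')$, so the two points have the same residuals $\varepsilon$. By Lemma 1 we may assume that $x$ and $x'$ are sound. We show that either we find a defect or $x=x'$, in which case also $v=v'$ and $u=u'$.

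Put $\delta_j=\max_{i>j}\|x_i-x_i'\|$, with $\delta_d=0$. We claim that, unless a defect is found,

$$\|\tilde B_j(x)-\tilde B_j(x')\|\le2\Lambda\delta_j\qquad(j\le l). \tag{14}$$

This is clear from (12) if level $j$ is off at both points. Suppose it is on at $x$, and let $1\le i<j$. By (11) and (13), $H_i(v,x)=x_i-\tilde B_i(x)$ has norm less than $\frac12$. A coordinate of $x_i'$ outside $[-1,2]$ would give $\|H_i(v',x')\|\ge0.99$. Hence $x_i'\in[-1,2]^n$ and

$$x_i'-\tilde B_i(x')=x_i-\tilde B_i(x).$$

So $\tilde b_j$ has the same value at both points, and $|\tilde\mu_j(x)-\tilde\mu_j(x')|\le\Lambda\delta_j$.

If level $j$ is off at $x'$, or if $\sigma_j(x)=\sigma_j(x')$, then (12) gives (14). Otherwise $\sigma_j(x)$ and $\sigma_j(x')$ are different strings, accepted at $t_j(x)$ and $t_j(x')$ respectively. If these times agree, we have a defect. If they do not, some digit differs by $1$, so $\Lambda\delta_j\ge1$. Then (14) holds because its left side is at most $1.02$.

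Now (9), (11) and (14) give

$$\|x_j-x_j'\|\le2\Lambda\delta_j\quad(j\le l),\qquad\qquad K\|x_j-x_j'\|\le\Lambda\|x-x'\|\quad(j>l).$$

For $\kappa=\max_j\|x_j-x_j'\|/\omega_j$ these imply $\kappa\le\frac23\kappa$. Hence $x=x'$.

For the assertion about the matrices, replace $S$ and $V$ by universal circuits. Their description bits, and the bits of $s$, enter as constant gates. The numbers $G,\Gamma,K,K'$ and all coefficients of the unknowns then depend only on the sizes, and the particular line affects only $q^1,q^2,q^3$.

(From systems to lines) Let any system (2) be given. Call a cell *good* if its leading principal minors are positive. Find a rational point $w^0$ in some cell $C_0$. If $C_0$ is not good, we already have an answer. For a vector $y$ and a good cell $C$, put

$$w_C(\lambda)=J_C^{-1}(\lambda y-f_C).$$

We need $y\in F(C_0)$ such that, for every good $C$, the path $w_C$ is contained in none of the hyperplanes, and meets no intersection of two distinct hyperplanes at any $\lambda\ne0$. Each failure confines $y$ to a proper linear subspace, and this subspace has a nonzero integer normal of polynomially bounded length. So

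$$y=F(w^0)+(\zeta,\zeta^2,\dots,\zeta^N)$$

has the required properties for a small enough $\zeta>0$ of polynomial length.

Call $\lambda$ *critical* if it is $0$ or $1$, or if some $w_C(\lambda)$ lies on one of the hyperplanes. Critical values are rationals with denominators less than $2^L$, for a computable polynomial bound $L$. Take $d=2L$ and

$$\lambda_t=1-(2t+1)2^{-d-1},\qquad t=0,\dots,T.$$

No $\lambda_t$ is critical, and a closed interval of length $2^{-d}$ contains at most one critical value.

The strings of our line are sign vectors. Accept $C$ at time $t$ if $C$ is a good cell and $w_C(\lambda_t)\in C$; this can be tested in polynomial time. Since $w_{C_0}(1)\in C_0$, the cell $s=C_0$ is accepted at $0$.

Let $C$ be accepted at $t<T$. If $w_C(\lambda_{t+1})\in C$, put $S(C,t)=C$. Otherwise the path leaves $C$ at a critical value between $\lambda_{t+1}$ and $\lambda_t$, through exactly one hyperplane $a^Tw=\beta$. Let $S(C,t)=C'$ be the cell on the other side.

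By continuity $J_{C'}=J_C+ba^T$ for some vector $b$. If $C'$ is good, then

$$a^TJ_{C'}^{-1}y=\frac{\det J_C}{\det J_{C'}}\;a^TJ_C^{-1}y .$$

So $w_{C'}$ crosses the hyperplane at the same point and in the same direction as $w_C$. It meets no further critical value before $\lambda_{t+1}$, and therefore $C'$ is accepted at $t+1$.

A defect of the first kind thus exhibits a cell that is not good. Two cells accepted at the same time $t$ contain distinct points with image $\lambda_ty$. Under (FK) neither can occur, by the theorem of Fujisawa and Kuh. Finally, if $C$ is accepted at $T$, there is no critical value in $(0,\lambda_T]$. Hence $w_C(0)$ lies in the closure of $C$ and is a root of $F$. □

We note that the first reduction produces instances on which (FK) really holds when the line has no defect. The hardness therefore does not rest on hidden violations of the condition. This gives the following consequences for the linear programming approach.

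**Corollary 1.** *Consider the problems (1) with $k=3$ that satisfy (FK).*

(a) *A vector $p$ for which (3) is solvable and all its solutions solve (1) can be computed in polynomial time if and only if the sink-of-verifiable-line problem can be solved in polynomial time.*

(b) *If subexponentially secure indistinguishability obfuscation and injective one-way functions exist, no polynomial-time method solves these problems. This includes methods that introduce auxiliary variables and solve polynomially many adaptively chosen linear programs.*

(c) *If the sink-of-verifiable-line problem has no polynomial-size circuits, no polynomial-time method solves these problems even when given an arbitrary string of polynomial length depending on $M^1,M^2,M^3$ and the input length.*

**Proof.** Linear programs are solvable in polynomial time [12], so a suitable $p$ yields a solution of (1). Conversely, given a solution $w$, let $p^T$ be the sum of the rows of the $M^i$ whose constraints are active at $w$, as in [14]. Then $w$ is optimal in (3), and these constraints are active at every optimal point. Every optimal point therefore solves (1). Theorem 1 now gives (a), and together with [2] it gives (b). Part (c) follows because the matrices in Theorem 1 depend only on the size of the line. □

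The following example shows on a small scale why the terms (8) are needed and how they work.

**Example 1.** In the circuit $v_1=\max\{0,x\}$, $v_2=\max\{0,-v_1-1\}$, the gate $v_2$ is always zero, so $x+2v_2$ is the identity map. Written gate by gate, the system is

$$v_1-\max\{0,x\}=\varepsilon_1,\qquad v_2-\max\{0,-v_1-1\}=\varepsilon_2,\qquad x+2v_2=y .$$

For the right-hand side $(\varepsilon_1,\varepsilon_2,y)=(-3,0,3)$ it has three solutions, with $x=-1,\,1,\,3$. Add to the left side of the last equation the three-piece term

$$\big(2x-1-(v_1-x_+)\big)_+=\max\{0,\ 2x-v_1-1,\ 3x-v_1-1\}.$$

At fixed residuals, $2v_2$ has slope $-2$ only for $0<x<-\varepsilon_1-1$, and there the new term has slope $2$. The repaired system is uniquely solvable for every right-hand side, and its root is unchanged.

The third piece enters the proof only through (8), where it lets an equation read the residual of a gate directly. We do not know whether two pieces suffice. Nor does Theorem 1 decide the complexity of the P-matrix problem. Condition (FK) constrains only those choices of rows that occur on cells, whereas the Cottle–Dantzig condition constrains all choices, and under that condition any number of pieces can be reduced to two [3]. Whether the hardness proved here persists when all choices are constrained remains open.
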